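\documentclass[a4paper,11pt]{article}
\usepackage[margin=80pt]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LEPT}{\mathrm{LEPT}_{\delta,\alpha}}
\newcommand{\FLEPT}{\mathrm{FLEPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Doubly Logarithmic Bound for\\
Stochastic Scheduling with Restricted Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the expected makespan of jobs with independent random processing times
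on $m$ identical machines, when moving a job to another machine delays it by
$\delta$. Sagnol and Schmidt genannt Waldschmidt proved that, for a suitable
constant $\alpha$, their policy $\LEPT$ is an
$\mathcal{O}(\log\log m)$-approximation whenever $\delta$ is at most a constant
times the optimal expected makespan. We give a short proof of this theorem, for
the same policy and every constant $\alpha\geq 4$. It consists of one application
each of Markov's and Chebyshev's inequalities and a deterministic recursion for a
single quantity, and it yields an explicit bound for every $m$. We also give a
short proof of their lower bound, which matches when the delay, or the period
between reassignments, is a constant $h\leq 1$ on an instance whose optimum lies
between $1$ and $2$.
\end{abstract}

\section{Introduction}

A schedule that is fixed in advance is easy to run, but it cannot react when some
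jobs take longer than expected. A schedule that is revised continually performs
better, but may be impractical. Sagnol and Schmidt genannt
Waldschmidt~\cite{SS21} showed that occasional revisions already remove much of
the difference. This paper simplifies the proof of their result.

The problem is $P\,||\,\E[C_{\max}]$. A set $\J$ of jobs is to be processed
without preemption on a set $\M$ of $m$ identical machines. The processing times
$P_j\geq 0$ are independent random variables with finite means $\mu_j$, and we
write $\mu(S):=\sum_{j\in S}\mu_j$ for $S\subseteq\J$. A policy is
\emph{non-anticipatory} if each decision depends only on what has been observed so
far~\cite{MRW84}. The goal is to minimize the expectation of the last completion
time $C_{\max}$. The name of a policy also stands for its expected makespan, and
$\OPT$ is the optimum over all non-anticipatory policies. A \emph{fixed assignment
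policy} gives each machine a queue of jobs at time $0$ and never changes it. The
following two classes allow limited changes.

\begin{definition}[$\delta$-delay and $\tau$-shift policies~\cite{SS21}]
Consider non-anticipatory policies that place every job in the queue of a machine
at time $0$ and may later reassign jobs that have not started. Such a policy is a
\emph{$\delta$-delay policy} if a job reassigned at time $t$ never starts before
$t+\delta$. It is a \emph{$\tau$-shift policy} if all reassignments take place at
integer multiples of $\tau$.
\end{definition}

Since processing times may be zero, we fix the order of simultaneous events: a
reassignment at time $t$ is made before any job is started at time $t$.

\subparagraph{Related Work}
Graham's list scheduling~\cite{G66} is fully adaptive and is a $2$-approximation
in every realization. The best fixed assignment can be approximated within a
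constant factor, as shown by Kleinberg, Rabani and Tardos~\cite{KRT00} for
identical machines and by Gupta, Kumar, Nagarajan and Shen~\cite{GKNS21} for
unrelated machines. It can, however, be worse than $\OPT$ by a factor of
$\Omega(\log m/\log\log m)$~\cite{GKNS21}. Alem\'an Espinosa, Garg, Ibrahimpur,
Olver and Swamy~\cite{AGIOS26} recently studied a different restriction, in which
a few machines are reserved for each job and the assignment is made after all
processing times are revealed.

The closest work is~\cite{SS21}, which contains the only earlier proofs of the two
bounds that we know of. Its upper bound rests on the insight that each
reassignment roughly squares the normalized volume of waiting jobs. The analysis
compares this volume and the number of available machines with binomial random
variables. It then keeps both within prescribed thresholds by a joint induction
using Chernoff bounds, with separate arguments for the first and last steps, for
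$\alpha=33$ and large $m$. Inductions of this kind are familiar from the work of
Azar, Broder, Karlin and Upfal on balanced allocations~\cite{ABKU99}.

\subparagraph{Our Contribution}
We reprove the main theorem of~\cite{SS21}: for $\delta=\mathcal{O}(1)\cdot\OPT$,
the policy $\LEPT$ is an $\mathcal{O}(\log\log m)$-approximation. Our proof covers
every constant $\alpha\geq4$. The policy, the squaring effect and the elementary
estimates in Lemmas~\ref{lem:flept} and~\ref{lem:makespan} come
from~\cite{SS21,SST18}, up to small changes; we prove everything that we use. Two
ideas replace the probabilistic induction.

First, we do not show that failures are rare. We call an iteration \emph{bad} if
it overloads more than $2X$ machines, where $X$ is the current, random, volume of
waiting jobs in suitable units. A bad iteration has conditional probability at
most $1/X$, and we charge it the entire volume $X$. Each iteration therefore costs
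at most one unit in expectation, whatever happened before. Second, we track the
waiting volume \emph{per available machine}. Without bad iterations this ratio
obeys a closed quadratic recursion, so the number of available machines needs no
separate analysis. The argument bounds an expectation, which is all that the
theorem requires. It does not give the high-probability estimates that
\cite{SS21} obtains along the way.

We also reprove the lower bound of $\Omega(h\log\log m)$ for $h$-delay and
$h$-shift policies with $h\leq1$. We use the instance and the quadratic recursion
of~\cite{SS21}, but argue about an arbitrary policy. This removes the need to
characterize an optimal one, and $1/h$ need not be an integer.

\subparagraph{Organization}
Section~\ref{sec:upper} proves the main theorem. Section~\ref{sec:lower}, which
can be read independently, proves the lower bound. Section~\ref{sec:conclusion}
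concludes.

\section{Upper Bound}\label{sec:upper}

The policy $\LEPT$ (Definition~\ref{def:policy}) reassigns jobs
\[
K:=\left\lfloor\log_2\left(\tfrac23\log_2 m+1\right)\right\rfloor+3
\]
times; in the notation of~\cite{SS21}, $K=k^*+1$. We only need that
$2^K\geq\log_2m$ and $K=\mathcal{O}(\log\log m)$.

\begin{theorem}\label{thm:upper}
For all $\alpha\geq4$, $\delta>0$ and $m\geq1$,
\[
\LEPT\leq (K+1)\,\delta+\bigl(2\alpha(2K+1)+1\bigr)\OPT .
\]
In particular, for constants $\alpha\geq4$ and $\kappa>0$ and for
$\delta=\kappa\cdot\OPT$, the policy $\LEPT$ is an
$\mathcal{O}(\log\log m)$-approximation.
\end{theorem}

We first describe the policy and reduce the theorem to a bound on the expected
volume that is still waiting at the last reassignment. We then prove that bound in
one probabilistic and one deterministic step.

\begin{definition}[The assignment $\FLEPT$]
Given a set of jobs and a non-empty set of machines with empty queues, $\FLEPT$
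takes the jobs in non-increasing order of $\mu_j$ and appends each to a queue of
currently smallest total expected processing time. Ties are broken by a fixed rule.
\end{definition}

\begin{lemma}\label{lem:flept}
Suppose $\FLEPT$ distributes a set $S$ of jobs over $a$ machines. Then in each
queue, the jobs other than the first have total expected processing time at most
$\mu(S)/a$.
\end{lemma}

\begin{proof}
When a queue received its last job, its total was smallest, and hence at most
$\mu(S)/a$. So the bound holds for the queue without its last job. The mean of the
first job is at least that of the last.
\end{proof}

Let $T:=2\max\{\mu(\J)/m,\ \max_j\mu_j\}$. We assume $T>0$, since otherwise all
processing times vanish almost surely. In every realization, the makespan of any
schedule is at least $\max_jP_j$ and at least $\frac1m\sum_jP_j$. Therefore
\begin{equation}\label{eq:opt}
\E\bigl[\max\nolimits_jP_j\bigr]\leq\OPT\qquad\text{and}\qquad T\leq2\,\OPT .
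\end{equation}

\begin{definition}[Policy $\LEPT$~{\cite[Definition 2.5]{SS21}}]\label{def:policy}
Let $\tau_k:=k(\delta+\alpha T)$. In iteration $0$, at time $0$, the jobs
$\J_0:=\J$ are distributed over the machines $\M_0:=\M$ by $\FLEPT$. For
$k=1,\ldots,K$, let $\J_k$ be the set of jobs not started before $\tau_k$. Let
$\M_k$, the set of \emph{available} machines, consist of those machines of
$\M_{k-1}$ that have finished by $\tau_k$ all jobs they received in iteration
$k-1$. In iteration $k$, at time $\tau_k$, the jobs $\J_k$ are redistributed over
$\M_k$ by $\FLEPT$, and they may start from time $\tau_k+\delta$ on. Each machine
processes its queue in order and as early as permitted.
\end{definition}

The case $\M_k=\emptyset$ is left unspecified in~\cite{SS21}. We let the queues
stay as they are in that case. The policy is both a $\delta$-delay and a
$(\delta+\alpha T)$-shift policy. We measure the waiting volume by
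\[
X_k:=\frac{\mu(\J_k)}{\alpha T},\qquad\text{so that}\qquad
X_0\geq X_1\geq\dots\geq X_K .
\]

\begin{observation}\label{obs:fresh}
Conditioned on $(\J_k,\M_k)$, the processing times of the jobs in $\J_k$ are
independent and have their original distributions.
\end{observation}

Indeed, changing the processing times of jobs not started before $\tau_k$ changes
neither $\J_k$ nor $\M_k$. So the event $\{\J_k=S,\ \M_k=M\}$ is determined by
$(P_j)_{j\notin S}$.

\begin{lemma}\label{lem:makespan}
We have $\LEPT\leq\tau_K+\delta+\OPT+\alpha T\cdot\E[X_K]$.
\end{lemma}

\begin{proof}
By time $\tau_K+\delta+\max_jP_j$, all jobs outside $\J_K$ are finished, and from
then on no machine with a non-empty queue is idle. Hence
$C_{\max}\leq\tau_K+\delta+\max_jP_j+\sum_{j\in\J_K}P_j$. Take expectations,
using~\eqref{eq:opt} and Observation~\ref{obs:fresh}.
\end{proof}

The core of the proof is the following estimate.

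\begin{lemma}\label{lem:volume}
If $\alpha\geq4$, then $\E[X_K]\leq K+1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:makespan} and~\ref{lem:volume} give
$\LEPT\leq(K+1)\delta+(2K+1)\alpha T+\OPT$, and $T\leq2\,\OPT$
by~\eqref{eq:opt}.
\end{proof}

It remains to prove Lemma~\ref{lem:volume}. For $0\leq k<K$, call a machine of
$\M_k$ \emph{overloaded} if the realized processing times of the jobs it receives
in iteration $k$ sum to at least $\alpha T$. Let $B_k$ be the number of overloaded
machines. Iteration $k$ is \emph{bad} if $B_k>2X_k$.

\begin{lemma}\label{lem:bad}
For $0\leq k<K$, we have $\E\bigl[X_k\cdot\one\{\text{iteration $k$ is bad}\}\bigr]\leq1$.
\end{lemma}

\begin{proof}
Condition on $(\J_k,\M_k)$. This fixes $X_k$ and the assignment made in iteration
$k$, and we may assume $X_k>0$. The machines receive disjoint sets of jobs, so by
Observation~\ref{obs:fresh}, $B_k$ is a sum of independent indicators. By Markov's
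inequality, a machine that receives the set $S$ is overloaded with probability at
most $\mu(S)/(\alpha T)$. Thus, under the conditioning,
$\operatorname{Var}(B_k)\leq\E[B_k]\leq X_k$, and Chebyshev's inequality yields
\[
X_k\cdot\Pro(B_k>2X_k)\leq X_k\cdot\frac{\operatorname{Var}(B_k)}{X_k^2}\leq1 .
\]
Now average over $(\J_k,\M_k)$.
\end{proof}

\begin{lemma}\label{lem:good}
Let $\alpha\geq4$. In every realization without a bad iteration, $X_K\leq1$.
\end{lemma}

\begin{proof}
Write $a_k:=|\M_k|$ and $r_k:=X_k/a_k$. We show by induction that $a_k>0$ and
$4r_k\leq2^{-2^k}$ for $k=0,\ldots,K$. For $k=0$ this holds because
$r_0\leq1/(2\alpha)\leq1/8$.

Suppose it holds for some $k<K$. A machine of $\M_k$ that is not overloaded
finishes its queue before $\tau_k+\delta+\alpha T=\tau_{k+1}$. It therefore stays
available and leaves no job waiting. An overloaded machine starts at least its
first job before $\tau_{k+1}$, so by Lemma~\ref{lem:flept} it contributes at most
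$r_k$ to $X_{k+1}$. Since $B_k\leq2X_k=2r_ka_k$ and $r_k\leq1/8$, we get
\[
a_{k+1}\geq a_k-B_k\geq\frac{a_k}{2}>0
\qquad\text{and}\qquad
X_{k+1}\leq B_kr_k\leq2r_k^2a_k .
\]
Dividing gives $4r_{k+1}\leq(4r_k)^2$, which completes the induction. Finally,
$X_K\leq mr_K\leq m\,2^{-2^K}\leq1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
If some iteration $k$ is bad, then $X_K\leq X_k$. Otherwise $X_K\leq1$ by
Lemma~\ref{lem:good}. So in every realization
\[
X_K\leq1+\sum_{k=0}^{K-1}X_k\cdot\one\{\text{iteration $k$ is bad}\} .
\]
Take expectations and apply Lemma~\ref{lem:bad}.
\end{proof}

\section{Lower Bound}\label{sec:lower}

The instance $I_N$ of~\cite{SS21} has $m$ machines and $Nm$ jobs. Each job is
\emph{long} ($P_j=1$) with probability $1/N$ and has $P_j=0$ otherwise. The
expected average load is $1$. Under list scheduling every job starts by time
$\frac1m\sum_jP_j$, so $1\leq\OPT\leq2$. The next theorem contains Theorems~3.1
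and~3.6 of~\cite{SS21}.

\begin{theorem}\label{thm:lower}
Let $0<h\leq1$ and $q:=\min\{N,m\}\geq2^{32}$. On $I_N$, every $h$-delay policy
and every $h$-shift policy $\Pi$ satisfies
\[
\frac{\Pi}{\OPT}\geq\frac h4\,\bigl(\lfloor\log_2\log_2q\rfloor-4\bigr).
\]
In particular, the ratio is $\Omega(h\log\log m)$ for $N=\Omega(\sqrt m)$.
\end{theorem}

Fix such a policy $\Pi$ and put $\varepsilon:=q^{-1/3}$. Let $\Lambda_k$ be the
fraction of jobs not started before time $kh$, so that $\Lambda_0=1$. The proof
relies on one lemma, which says that no policy does much better than squaring
this fraction.

\begin{lemma}\label{lem:step}
For every $k\geq0$, conditioned on the history before time $kh$, we have
$\Lambda_{k+1}\geq\Lambda_k^2/3-2\varepsilon$ with probability at least
$1-2\varepsilon$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L:=\lfloor\log_2\log_2q\rfloor-4$ and $\lambda_k:=4^{1-2^k}$, so that
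$\lambda_0=1$ and $\lambda_{k+1}=\lambda_k^2/4$. From $2^L\leq\frac1{16}\log_2q$
and $q\geq2^{32}$ we obtain $\lambda_L\geq4q^{-1/8}\geq6\varepsilon$ and
$2L\varepsilon\leq1/2$. If $k<L$ and $\Lambda_k\geq\lambda_k$, then
Lemma~\ref{lem:step} gives
\[
\Lambda_{k+1}\geq\tfrac43\lambda_{k+1}-2\varepsilon\geq\lambda_{k+1},
\]
except with conditional probability $2\varepsilon$. Hence
$\Lambda_L\geq\lambda_L>0$ with probability at least $1-2L\varepsilon\geq1/2$. In
that event some job has not started before $Lh$. Thus $\Pi\geq Lh/2$, while
$\OPT\leq2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Condition on the history, including any reassignment at time $kh$, and write
$\Lambda:=\Lambda_k$. Let $n_i$ be the number of jobs waiting in the queue of
machine $i$, so that $\sum_in_i=\Lambda Nm$. Under either restriction, machine $i$
can start only these $n_i$ jobs during the window $[kh,(k+1)h)$. Since $h\leq1$,
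once it starts a long job it starts no further job in the window.

The waiting jobs are i.i.d.\ and $\Pi$ is non-anticipatory. We may therefore draw
an independent sequence of $\operatorname{Bernoulli}(1/N)$ variables for each
machine, and use its $s$-th entry as the processing time of the $s$-th job that
this machine starts in the window. Let $G_i$ be the position of the first $1$ in
the sequence of machine $i$. The $G_i$ are independent and geometric with mean
$N$, and
\[
\Lambda_{k+1}\geq\Lambda-D,\qquad\text{where}\quad
D:=\frac1{Nm}\sum_{i\in\M}\min\{n_i,G_i\}.
\]
We have $\E[\min\{n_i,G_i\}]=N\bigl(1-(1-1/N)^{n_i}\bigr)$, which is concave in
$n_i$. Hence
\[
\E[D]\leq1-\Bigl(1-\frac1N\Bigr)^{N\Lambda}
\leq1-e^{-\Lambda}+\frac1N
\leq\Lambda-\frac{\Lambda^2}{3}+\varepsilon .
\]
The second step uses $(1-1/N)^{N-1}\geq e^{-1}$ and $(1-1/N)^{\Lambda}\geq1-1/N$.
The third uses $e^{-\Lambda}\geq1-\Lambda+\Lambda^2/2-\Lambda^3/6$ and
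$\Lambda\leq1$. Moreover, $\E[G_i^2]\leq2N^2$ implies
$\operatorname{Var}(D)\leq2/m$. By Chebyshev's inequality,
$D>\E[D]+\varepsilon$ has probability at most
$2/(m\varepsilon^2)\leq2\varepsilon$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The $\mathcal{O}(\log\log m)$ guarantee of $\LEPT$ for
$\delta=\mathcal{O}(1)\cdot\OPT$ needs only second moments. The larger the waiting
volume, the less likely a bad iteration is, and the two effects cancel. The proof
of Theorem~\ref{thm:upper} also applies verbatim to the variant suggested
in~\cite{SS21} for practical use, in which $\M_k$ consists of all machines that
are free at time $\tau_k$. In that variant, too, the machines of $\M_k$ can start
at time $\tau_k+\delta$, and those that are not overloaded belong to $\M_{k+1}$.

Our arguments do not settle the question, raised in~\cite{SS21}, of whether a
constant approximation ratio is possible when $\delta$ or $\tau$ is of order
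$\OPT/\log\log m$.

\begin{thebibliography}{9}

\bibitem{AGIOS26}
David Alem\'an Espinosa, Naveen Garg, Sharat Ibrahimpur, Neil Olver, and Chaitanya Swamy.
\newblock Stochastic load balancing with machine reservations.
\newblock arXiv:2607.25183, 2026. Preliminary version in IPCO 2026.

\bibitem{ABKU99}
Yossi Azar, Andrei~Z. Broder, Anna~R. Karlin, and Eli Upfal.
\newblock Balanced allocations.
\newblock {\em SIAM Journal on Computing}, 29(1):180--200, 1999.

\bibitem{G66}
Ronald~L. Graham.
\newblock Bounds for certain multiprocessing anomalies.
\newblock {\em Bell System Technical Journal}, 45(9):1563--1581, 1966.

\bibitem{GKNS21}
Anupam Gupta, Amit Kumar, Viswanath Nagarajan, and Xiangkun Shen.
\newblock Stochastic load balancing on unrelated machines.
\newblock {\em Mathematics of Operations Research}, 46(1):115--133, 2021.

\bibitem{KRT00}
Jon Kleinberg, Yuval Rabani, and \'Eva Tardos.
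\newblock Allocating bandwidth for bursty connections.
\newblock {\em SIAM Journal on Computing}, 30(1):191--217, 2000.

\bibitem{MRW84}
Rolf~H. M\"ohring, Franz~Josef Radermacher, and Gideon Weiss.
\newblock Stochastic scheduling problems I: General strategies.
\newblock {\em Zeitschrift f\"ur Operations Research}, 28(7):193--260, 1984.

\bibitem{SS21}
Guillaume Sagnol and Daniel Schmidt genannt Waldschmidt.
\newblock Restricted adaptivity in stochastic scheduling.
\newblock In {\em 29th Annual European Symposium on Algorithms (ESA 2021)},
volume 204 of {\em LIPIcs}, pages 79:1--79:14, 2021.
Statement numbers refer to arXiv:2106.15393.

\bibitem{SST18}
Guillaume Sagnol, Daniel Schmidt genannt Waldschmidt, and Alexander Tesch.
\newblock The price of fixed assignments in stochastic extensible bin packing.
\newblock In {\em International Workshop on Approximation and Online Algorithms},
pages 327--347. Springer, 2018.

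\end{thebibliography}

\end{document}
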